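# When the Lagrangean bound is exact: random problems of scheduling identical parallel machines to minimize total weighted completion time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxing the machine capacity constraints of the time-indexed formulation gives a standard Lagrangean bound for scheduling $n$ jobs on $m$ identical machines to minimize total weighted completion time. This bound is shown to be exact for almost all random problems with sufficiently many machines. Jobs are drawn independently, with processing times in $\{1,\ldots,P\}$, from a distribution whose density is nonincreasing in both processing time and weight; the uniform distribution is an example. Weights are continuous, or are integers on a sufficiently fine scale. If $m\ge 2000P^4\ln n$, then, with probability at least $1-2/n^2$, there is no duality gap, and one minimum cost flow computation gives optimal multipliers and an optimal schedule in polynomial time. The logarithmic dependence on $n$ is necessary: for uniform data with continuous weights and fixed $P\ge5$, there is a constant $c>0$ such that the gap is positive with probability tending to one when $2\le m\le c\ln n$.

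## 1. Introduction

We consider $n$ jobs and $m$ identical parallel machines, where $n>m\ge2$. Job $i$ has a *processing time* $p_i\in\{1,\ldots,P\}$ and a *weight* $w_i>0$. A schedule gives each job a machine and a *start time* $S_i\ge0$. The job then occupies this machine alone until its *completion time* $C_i=S_i+p_i$. The cost of the schedule is $\sum_i w_iC_i$, and OPT denotes the minimum cost.

On one machine, it is optimal to use the SWPT order of Smith [22], in which $w_i/p_i$ is nonincreasing. The problem is NP-hard for two machines [8] and strongly NP-hard for arbitrary $m$ [16]. Kawaguchi and Kyan [17] prove that list scheduling in SWPT order has worst-case ratio $(1+\sqrt2)/2$, and Skutella and Woeginger [21] give an approximation scheme. Among exact methods, that of Dhar et al. [12] takes $O(2.755^n)$ time, that of Bringmann et al. [6] takes $O(P^{2m-2}n)$ time for fixed $m$, and that of Knop and Koutecký [18] is polynomial when both processing times and integer weights are bounded.

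Algorithms used in practice depend on strong lower bounds. Belouadah and Potts [4] attach a price to each unit time interval and relax the machine capacity constraints. They construct the prices from the SWPT schedule, prove that their bound is exact for one machine and for unit processing times, and test it on uniformly generated data. They end by suggesting that better multipliers be sought. The best bound of this type, which we denote by $L^*$, is the value of the time-indexed linear program. Related set-partitioning relaxations allow van den Akker et al. [1] and Chen and Powell [10] to solve larger problems. Kramer et al. [19] reach 400 jobs with a reduced form of the time-indexed model.

Theoretical results on these bounds concern their relative error. Chan et al. [9] show that $\mathrm{OPT}/L^*\le(1+\sqrt2)/2$, and von Aspern et al. [2] obtain the same ratio for a relaxation in completion time variables. Closest to our work, Chan et al. also prove that the set-partitioning relaxation is asymptotically optimal for random data. However, even the SWPT schedule is asymptotically optimal [20], and a small relative error yields neither an optimal schedule nor a proof of optimality. Dey et al. [11] show that branch and bound solves certain random integer programs in polynomial time, but they require a fixed number of constraints.

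We prove that the *duality gap* $\mathrm{OPT}-L^*$ is exactly zero for almost all random problems with enough machines. Our results are as follows.

* Let the jobs be drawn independently from a density which is nonincreasing in processing time and in weight. If $m\ge2000P^4\ln n$, then, with probability at least $1-2/n^2$, we have $L^*=\mathrm{OPT}$, every optimal vertex of the time-indexed linear program is integral, and a minimum cost flow gives an optimal schedule (Theorems 5 and 7). This also holds for independent uniform processing times and weights from $\{1,\ldots,P\}$ and $\{1,\ldots,W\}$, provided that $W\ge200P^2n/m$.
* For the same distributions, an optimal schedule is found in polynomial time with probability at least $1-2/n^2$ also when $m\ge P^7$, and for every $m$ when $P^3\le\ln n$ (Theorems 6 and 7).
* For uniform data with continuous weights and fixed $P\ge5$, the gap is positive with probability tending to one if $2\le m\le c\ln n$, where $c>0$ depends on $P$ (Theorem 9). In this model, therefore, the gap disappears at $\Theta(\log n)$ machines.

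The first result allows $P$ to grow as a power of $n$, and the problem remains strongly NP-hard in its range of parameters. We know of no earlier exactness result for random instances of this problem.

The paper proceeds as follows. Section 2 collects known facts about optimal schedules. Section 3 derives a network flow bound and proves that it is exact under a deterministic condition on the data. The algorithm is described in Section 4, random problems are analyzed in Section 5, and Section 6 discusses the limits of the results.

## 2. Properties of an optimal schedule

The results of this section are known. The first is due to Elmaghraby and Park [15], and the deadline is deduced from it in [4].

**Theorem 1** (Elmaghraby and Park). *In an optimal schedule, each machine processes its jobs in SWPT order from time zero without interruption, and no job starts after some machine has finished its work. Consequently, all jobs are completed by time*
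$$D=\Big\lfloor\Big(\sum_i p_i+(m-1)\max_i p_i\Big)\Big/m\Big\rfloor .$$

Number the jobs in SWPT order. Let $\Delta_k=w_k/p_k-w_{k+1}/p_{k+1}$ for $k<n$, and let $\Delta_n=w_n/p_n$. For an assignment of jobs to machines, the *load* $Q_{jk}$ of machine $j$ at *level* $k$ is the total processing time it receives from jobs $1,\ldots,k$. If each machine processes its jobs in numerical order without idle time, then a job $i$ on machine $j$ satisfies $2w_iC_i=w_ip_i+(w_i/p_i)(Q_{ji}^2-Q_{j,i-1}^2)$. Summation gives the identity which underlies the bound of Eastman et al. [14]:
$$\sum_i w_iC_i=\frac12\sum_i w_ip_i+\frac12\sum_{k=1}^n\Delta_k\sum_{j=1}^m Q_{jk}^2. \tag{1}$$

The next result is due to Bringmann et al. [6]. We include a short proof because our weights need not be integers.

**Theorem 2** (Bringmann et al.). *Let $R=4P^2$. Some optimal schedule satisfies $|Q_{jk}-Q_{j'k}|\le R$ for all machines $j,j'$ and all levels $k$.*

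**Proof.** Since there are finitely many assignments, a small perturbation of the weights allows us to assume that all $\Delta_k$ are positive. Suppose that $Q_{jk}-Q_{j'k}>R$ in an optimal schedule. By Theorem 1, machine $j'$ is busy until at least $Q_{jk}-P$, so it has at least $P$ jobs numbered above $k$. Take the first $P$ of them, and take the last $P$ jobs numbered at most $k$ on machine $j$.

Each of these two sequences has $P+1$ partial sums of processing times, including zero. For each partial sum of the sequence with the smaller total, consider its distance to the first partial sum of the other sequence which is at least as large. The distances lie in $\{0,\ldots,P-1\}$, so two coincide. Hence, the sequences contain nonempty blocks of consecutive jobs with equal total processing time. The block on $j$ starts later and has greater weight. Interchanging the blocks reduces the cost, which is a contradiction. □

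## 3. The proposed lower bound

### 3.1. Lagrangean relaxation

The *time-indexed linear program* has a variable $x_{is}\ge0$ for each job $i$ and each start time $s=0,\ldots,D-p_i$. It minimizes $\sum_{i,s}w_i(s+p_i)x_{is}$ subject to $\sum_s x_{is}=1$ for each $i$ and
$$\sum_i\ \sum_{t-p_i<s\le t}x_{is}\le m\qquad(t=0,1,\ldots). \tag{2}$$

Let $\lambda_t\ge0$ be the multiplier of constraint $t$, where only finitely many multipliers are nonzero. Thus, $\lambda_t$ is the price of the interval $[t,t+1]$; our index is one less than that of [4]. Relaxation of (2) gives the lower bound
$$L(\lambda)=\sum_i\ \min_{0\le s\le D-p_i}\Big\{w_i(s+p_i)+\sum_{t=s}^{s+p_i-1}\lambda_t\Big\}-m\sum_t\lambda_t. \tag{3}$$
By linear programming duality, $L^*=\max_\lambda L(\lambda)$ is the value of the linear program.

To exhibit a gap, we use the *doubled problem*, which has $2m$ machines and two copies of each job. Consider a schedule for it with integer start times that finishes by time $D$. Giving the value $1/2$ to the start time of each copy produces a feasible solution of the linear program. Therefore, $L^*$ is at most half the cost of this schedule.

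### 3.2. Determination of the multipliers

Let $z_{it}=\sum_{s\le t}x_{is}$ be the fraction of job $i$ started by time $t$. Cumulative variables of this kind are known to reveal total unimodularity when processing times are equal [7, 13]. For arbitrary processing times, we obtain a network problem by discarding the requirement that $z_{it}$ be nondecreasing in $t$.

Let $H=\lfloor\sum_i p_i/m\rfloor+1$. For a real capacity $\mu\ge m$, problem $\mathrm{NF}(\mu)$ is
$$\begin{aligned}
\text{minimize}\quad&\sum_i w_ip_i+\sum_i\sum_{t=0}^{H-1}w_i(1-z_{it}),\\
\text{subject to}\quad&\ell_t(z):=\sum_i(z_{it}-z_{i,t-p_i})\le\mu&&(t=0,\ldots,H-1),\\
&0\le z_{it}\le1&&(i=1,\ldots,n;\ t=0,\ldots,H-1).
\end{aligned}$$
We set $z_{it}=0$ for $t<0$ and $z_{it}=1$ for $t\ge H$, so that $\ell_t(z)$ is defined for all $t\ge0$. Let $F$ be the value of $\mathrm{NF}(m)$.

This is a minimum cost flow problem on nodes $0,\ldots,H$. Each node $t<H$ supplies $\mu$ units, all of which are absorbed at node $H$. The variable $z_{it}$ is the flow on an arc from $t$ to $\min\{t+p_i,H\}$ with capacity one and cost $-w_i$. The slack of constraint $t$ is the flow on an uncapacitated arc from $t$ to $H$ with cost zero. In particular, all vertices of $\mathrm{NF}(m)$ are integral.

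The dual problem is to choose $\lambda_0,\ldots,\lambda_{H-1}\ge0$, with $\lambda_t=0$ for $t\ge H$, to maximize the concave function
$$G_\mu(\lambda)=\sum_i w_ip_i+\sum_i\sum_{t=0}^{H-1}\min\{w_i,\lambda_t-\lambda_{t+p_i}\}-\mu\sum_t\lambda_t. \tag{4}$$
By complementary slackness, any optimal primal and dual solutions satisfy, for all $t\ge0$,
$$z_{it}=1\ \text{ if } w_i>\lambda_t-\lambda_{t+p_i},\qquad z_{it}=0\ \text{ if } w_i<\lambda_t-\lambda_{t+p_i}, \tag{5}$$
$$\ell_t(z)=\mu\ \text{ if }\lambda_t>0. \tag{6}$$
Our multipliers are an optimal dual solution of $\mathrm{NF}(m)$.

**Theorem 3.** *If $\lambda$ is an optimal dual solution of $\mathrm{NF}(m)$, then $F\le L(\lambda)\le L^*\le\mathrm{OPT}$.*

**Proof.** For every job $i$ and start time $s$,
$$w_is+\sum_{t=s}^{s+p_i-1}\lambda_t=\sum_{0\le t<s}w_i+\sum_{t\ge s}(\lambda_t-\lambda_{t+p_i})\ge\sum_{t\ge0}\min\{w_i,\lambda_t-\lambda_{t+p_i}\}.$$
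Terms of the last sum with $t\ge H$ are zero. Comparison of (3) and (4) gives $L(\lambda)\ge G_m(\lambda)=F$. The other inequalities follow from the definition of $L^*$ and Theorem 1. □

### 3.3. Convex multipliers

Let $\gamma_t=\lambda_{t-1}-\lambda_t$ for $t\ge1$. We call $\lambda$ *convex* if $\gamma_1\ge\gamma_2\ge\cdots$. A convex $\lambda$ is nonincreasing, since it is eventually zero. The heuristic multipliers of Belouadah and Potts are convex by construction, and this is what makes each job's Lagrangean cost unimodal in [4, Theorems 4 and 5].

Convexity is useful here because it makes the thresholds in (5) nonincreasing in $t$, so that, apart from ties, the discarded constraints hold automatically. We show that the *optimal* multipliers are convex when the data satisfy the following condition.

Let $N_p(I)$ be the number of jobs with processing time $p$ and weight in $I$, and let
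$$\delta=\frac1{14P},\qquad K=\frac{m}{25P^3}.$$
A problem is *regular* if there are nonincreasing real functions $f_1\ge f_2\ge\cdots\ge f_P\ge0$ on $[0,\infty)$ such that
$$\Big|N_p(I)-\int_I f_p\Big|\le\delta\int_I f_p+K \tag{7}$$
for $p=1,\ldots,P$ and every bounded interval $I\subseteq[0,\infty)$. The interval may contain either endpoint, and may be a single point. The functions $f_p$ appear only in the analysis.

Our main step shows that optimal multipliers of a regular problem cannot be convex without being strictly convex.

**Theorem 4.** *Let the problem be regular, let $\mu\ge m$, and let $z$ and $\lambda$ be optimal primal and dual solutions of $\mathrm{NF}(\mu)$. Suppose that $\lambda$ is convex, and let $T=\min\{t\ge0:\lambda_t=0\}$. Then $T\le H-1$, and*

(a) *$\gamma_t>\gamma_{t+1}$ for $t=1,\ldots,T$;*

(b) *for each job $i$, the sequence $z_{it}$ is nondecreasing in $t$ and equals one for $t\ge T$;*

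(c) *$\ell_t(z)<\mu$ for $t>T$.*

**Proof.** Write $\ell_t=\ell_t(z)$. From (6),
$$\mu T=\sum_{t=0}^{T-1}\ell_t=\sum_i\sum_{t=T-p_i}^{T-1}z_{it}\le\sum_i p_i,$$
so $T\le H-1$. Choose $\gamma_0$ larger than $\gamma_1$ and every weight, and set $\lambda_{-1}=\lambda_0+\gamma_0$. The sequences $\lambda_{-1},\lambda_0,\ldots$ and $\gamma_0,\gamma_1,\ldots$ are nonincreasing, and (5) now holds for $t=-1$ as well.

We first estimate how many jobs start and finish at given times. Set $f_p=0$ for $p>P$. For integers $0\le s<u$, define
$$X(s,u)=\sum_{i:\,p_i=u-s}(z_{is}-z_{i,s-1}),\qquad I(s,u)=[\lambda_s-\lambda_u,\ \lambda_{s-1}-\lambda_{u-1}].$$
The interval $I(s,u)$ lies in $[0,\infty)$ and has length $\gamma_s-\gamma_u\ge0$. Let $a(s,u)$ be the mean value of $f_{u-s}$ on this interval, or its value there if the interval is a point. Put
$$\xi(s,u)=\int_{I(s,u)}f_{u-s}=a(s,u)(\gamma_s-\gamma_u).$$

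If $I(s,u)$ has positive length, then (5) shows that $X(s,u)$ lies between the values of $N_{u-s}$ on the interior of $I(s,u)$ and on $I(s,u)$ itself. If it is a point, then $|X(s,u)|\le N_{u-s}(I(s,u))$. In both cases, (7) gives
$$|X(s,u)-\xi(s,u)|\le\delta\,\xi(s,u)+K. \tag{8}$$
For $u-s>P$, both $X(s,u)$ and $\xi(s,u)$ are zero.

The mean of $f_p$ on $[v,v']$ is $\int_0^1f_p(v+r(v'-v))\,dr$, which is nonincreasing in each of $p$, $v$ and $v'$. Since $\lambda$ is nonincreasing, it follows that
$$a(s',u')\le a(s,u)\qquad(0\le s'\le s<u\le u'). \tag{9}$$
Also, the upper endpoint of $I(s+1,u+1)$ is the lower endpoint of $I(s,u)$, so
$$a(s,u)\le a(s+1,u+1). \tag{10}$$

For $t\ge1$, the numbers of starts and completions at time $t$, and their estimates, are
$$A_t=\sum_{u>t}X(t,u),\quad B_t=\sum_{s<t}X(s,t),\quad\alpha_t=\sum_{u>t}\xi(t,u),\quad\beta_t=\sum_{s<t}\xi(s,t).$$
The definition of $\ell_t$ gives
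$$\ell_{t-1}=\sum_{s<t\le u}X(s,u),\qquad\ell_t-\ell_{t-1}=A_t-B_t, \tag{11}$$
while (8) gives
$$|A_t-\alpha_t|\le\delta\alpha_t+PK,\qquad|B_t-\beta_t|\le\delta\beta_t+PK. \tag{12}$$

Next, we show that many jobs start or finish at the end of a fully loaded interval. For $s<t<u$, inequality (9) yields
$$\xi(s,u)=a(s,u)(\gamma_s-\gamma_t)+a(s,u)(\gamma_t-\gamma_u)\le\xi(s,t)+\xi(t,u).$$
Among the pairs with $s<t\le u\le s+P$, each value of $s$ and each value of $u$ occurs at most $P$ times, and there are at most $P^2$ pairs. Hence, $\sum_{s<t\le u}\xi(s,u)\le P(\alpha_t+\beta_t)$. From (8) and (11), we obtain $\ell_{t-1}\le(1+\delta)P(\alpha_t+\beta_t)+P^2K$. Therefore,
$$\ell_{t-1}=\mu\quad\text{implies}\quad\alpha_t+\beta_t\ge\frac{24}{25}\cdot\frac{14}{15}\cdot\frac mP>\frac{7m}{8P}. \tag{13}$$

We now prove (a). If $T\ge1$, then $\gamma_T>0=\gamma_{T+1}$. Suppose, for a contradiction, that $\gamma_t=\gamma_{t+1}$ for some $t$ with $1\le t<T$. Then $\xi(t,t+1)=0$, and (9) gives
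$$\beta_{t+1}=\sum_{s<t}a(s,t+1)(\gamma_s-\gamma_t)\le\beta_t. \tag{14}$$
To compare the starts, let $Y=\sum_{u\ge t+1}a(t+1,u+1)(\gamma_u-\gamma_{u+1})$. By (10),
$$\alpha_t\le\sum_{u\ge t+1}a(t+1,u+1)(\gamma_{t+1}-\gamma_u)=\alpha_{t+1}-Y.$$
By (9),
$$\alpha_{t+1}=\sum_{u\ge t+1}(\gamma_u-\gamma_{u+1})\sum_{v=u+1}^{t+1+P}a(t+1,v)\le PY.$$
Thus, $\alpha_t\le(1-1/P)\alpha_{t+1}$, and so
$$\alpha_{t+1}\ge(1+1/P)\alpha_t. \tag{15}$$

According to (14) and (15), the estimated number of starts rises from $t$ to $t+1$ by a definite factor, but the estimated number of completions does not rise. On the other hand, $\ell_{t-1}=\ell_t=\mu\ge\ell_{t+1}$, so (11) gives $A_t=B_t$ and $A_{t+1}\le B_{t+1}$. Using (12), (14) and (15), we obtain
$$(1-\delta)(1+1/P)\alpha_t\le(1+\delta)\beta_t+2PK,\qquad(1-\delta)\beta_t\le(1+\delta)\alpha_t+2PK.$$
Adding $1+1/(2P)$ times the second inequality to the first yields
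$$\Big(\frac1{2P}-\delta\Big(2+\frac3{2P}\Big)\Big)\alpha_t+\Big(\frac1{2P}-\delta\Big(2+\frac1{2P}\Big)\Big)\beta_t\le5PK.$$
Both coefficients are at least $1/(4P)$. Hence, $\alpha_t+\beta_t\le20P^2K=4m/(5P)$, which contradicts (13).

For (b), the threshold $\lambda_t-\lambda_{t+p_i}$ is zero when $t\ge T$, so $z_{it}=1$. When $1\le t\le T$, the threshold falls by $\gamma_t-\gamma_{t+p_i}>0$ between $t-1$ and $t$. Thus, by (5), $z_{i,t-1}>0$ implies $z_{it}=1$.

Finally, (b) shows that $\ell_t$ is nonincreasing for $t\ge T$, so (c) holds if $\ell_T<\mu$. Suppose that $\ell_T=\mu$. Since $A_{T+1}=\alpha_{T+1}=0$, inequalities (12) and (13) give
$$\ell_T-\ell_{T+1}=B_{T+1}\ge(1-\delta)\frac{7m}{8P}-PK>0,$$
and (c) again follows. □

### 3.4. Analysis of the lower bound

It remains to remove the assumption of convexity. We begin with a capacity so large that all prices are zero, and reduce it continuously to $m$. Theorem 4 prevents convexity from being lost on the way.

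**Theorem 5.** *For a regular problem, $F=L^*=\mathrm{OPT}$. Every optimal dual solution $\lambda$ of $\mathrm{NF}(m)$ is convex and satisfies $L(\lambda)=\mathrm{OPT}$. Every integral optimal solution $z$ of $\mathrm{NF}(m)$ defines an optimal schedule through $S_i=\min\{t:z_{it}=1\}$. Furthermore, every optimal vertex of the time-indexed linear program is integral.*

**Proof.** Let $\Omega$ be the set of pairs $(\mu,\lambda)$ such that $m\le\mu\le n+1$ and $\lambda$ maximizes $G_\mu$. It is closed because $G_\mu(\lambda)$ is continuous in $(\mu,\lambda)$. It is bounded because $G_\mu(\lambda)\ge G_\mu(0)$ implies $m\sum_t\lambda_t\le H\sum_i w_i$.

For each $\mu$, the maximizers form a nonempty convex set. If $\Omega$ were partitioned into two nonempty compact sets, each of these convex sets would lie in one part. Projection would then partition $[m,n+1]$ into two nonempty compact sets, which is impossible. Thus, $\Omega$ is connected.

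Let $\Omega'\subseteq\Omega$ consist of the pairs in which $\lambda$ is convex. This set is closed. It contains $(n+1,0)$ by (6), since $\ell_t(z)\le n$ for every $z$. We claim that it is also open in $\Omega$.

Otherwise, some sequence $(\mu^k,\lambda^k)$ in $\Omega\setminus\Omega'$ converges to a pair $(\mu,\lambda)\in\Omega'$. Let $z^k$ be optimal for $\mathrm{NF}(\mu^k)$. Passing to a subsequence, we may assume that $z^k\to z$. The limit is feasible for $\mathrm{NF}(\mu)$ and has value $G_\mu(\lambda)$, so it is optimal. We apply Theorem 4 to $z$ and $\lambda$, and take $k$ large.

* By (c), $\ell_t(z^k)<\mu^k$ for $T<t<H$. Hence, (6) gives $\lambda^k_t=0$ for all $t>T$. It follows that $\lambda^k_{t-1}-2\lambda^k_t+\lambda^k_{t+1}\ge0$ for $t>T$.
* By (a) and convergence, $\lambda^k_{t-1}-2\lambda^k_t+\lambda^k_{t+1}>0$ for $1\le t\le T$.

Thus, $\lambda^k$ is convex, which is a contradiction. The claim follows, and connectedness gives $\Omega'=\Omega$.

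Now let $z$ be an integral optimal solution of $\mathrm{NF}(m)$. By Theorem 4(b), $z_{it}=1$ precisely when $t\ge S_i$, and $S_i\le H-1$. The number of jobs in process during $[t,t+1]$ is $\ell_t(z)$, which is at most $m$ by feasibility and Theorem 4(c). Taking the jobs in order of start time, we can therefore always find a free machine. The resulting schedule has cost $F$, so equality holds throughout Theorem 3.

Lastly, let $x$ be optimal for the time-indexed linear program, and let $z$ be its cumulative form. Its cost $\sum_i w_ip_i+\sum_i\sum_{t\ge0}w_i(1-z_{it})$ equals $F$, and its restriction to $t<H$ is feasible for $\mathrm{NF}(m)$. Hence, this restriction is optimal and $z_{it}=1$ for $t\ge H$. Thus, $z$ is a convex combination of integral optimal solutions of $\mathrm{NF}(m)$. These are optimal schedules, which are feasible for the linear program by Theorem 1. If $x$ is a vertex, it must be one of them. □

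### 3.5. Two numerical examples

The example in [4] has $m=3$, processing times $(3,3,4,5,2,4)$ and weights $(75,66,80,50,10,4)$. Its optimal cost is 1225, and the bound obtained there is 1198. For $\lambda=(70,60,50,10,4,0,0,0)$, the inner sums in (4) are $180,180,190,164,44$ and $20$. This gives $G_3(\lambda)=1029+778-582=1225$. Thus, the flow bound can be exact even when optimal multipliers are not convex.

Now let $m=2$, and let both the processing times and the weights be $(5,3,2,2)$. The final loads cannot both be 6, so (1) gives $\mathrm{OPT}=58$. In the doubled problem, the assignment $\{5\},\{5,2\},\{2,2,2\},\{3,3\}$ costs 115 and finishes before $D=8$. Hence, $L^*\le57.5$. This example is the basis of Subsection 5.2.

## 4. The algorithm

Our algorithm uses the flow problem when there are many machines. Otherwise, it uses the dynamic program of [6], with states identified when they differ only in the numbering of the machines. For real weights, running time is measured in arithmetic operations and comparisons.

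*Step 1.* Number the jobs in SWPT order. If $m<2000P^4\ln n$, go to Step 3.

*Step 2.* Compute an integral optimal solution $z$ of $\mathrm{NF}(m)$. If each sequence $z_{i0},\ldots,z_{i,H-1}$ is nondecreasing and ends with one, return the schedule with $S_i=\min\{t:z_{it}=1\}$. Otherwise, report failure. Stop.

*Step 3.* For $k=0,\ldots,n$, define a state to be a multiset of $m$ integer loads, each within $R$ of $(p_1+\cdots+p_k)/m$. Start with all loads zero. A transition from level $k-1$ to level $k$ replaces one load $q$ by $q+p_k$ at cost $w_k(q+p_k)$. Return the schedule given by a cheapest path to level $n$.

**Theorem 6.** *Any schedule returned by the algorithm is optimal, and failure is possible only if $m\ge2000P^4\ln n$ and the problem is not regular. The running time is polynomial in $n$ if at least one of the conditions $m\ge2000P^4\ln n$, $m\ge P^7$ and $P^3\le\ln n$ holds.*

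**Proof.** A schedule returned in Step 2 starts all jobs by time $H-1$, so the constraints of $\mathrm{NF}(m)$ ensure that it is feasible. It has cost $F$ and is optimal by Theorem 3. Theorems 4 and 5 exclude failure for regular problems. Step 3 is exact by Theorem 2.

In Step 2, we have $m\ge P$ and so $H\le n+1$. The network has $O(n)$ nodes and $O(n^2)$ arcs, and a strongly polynomial flow algorithm [23] applies. If Step 3 is reached under one of the stated conditions, then $P^3\le2000\ln n$ and $m=O((\ln n)^{7/3})$. A state is specified by the multiplicities of at most $2R+1$ load values. Each level therefore has at most
$$(m+1)^{2R+1}=\exp\big(O((\ln n)^{2/3}\ln\ln n)\big)=n^{o(1)}$$
states, and each state has at most $2R+1$ successors. □

A large number of machines does not by itself make the problem easy. Take an instance of 3-Partition [16] with $m_0$ triples and target $P$, add $m-m_0$ jobs with processing time $P$, and set $w_i=p_i$ for all jobs. By (1), the cost $\frac12\sum_i p_i^2+\frac12mP^2$ is attainable if and only if the partition exists. A polynomially large $m$ satisfies both $m\ge2000P^4\ln n$ and $m\ge P^7$, so the problem remains strongly NP-hard under these conditions.

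## 5. Random problems

### 5.1. Many machines

In a *monotone model*, pairs $(p_i,v_i)$ are drawn independently, with
$$\Pr(p_i=p,\ v_i\in I)=\int_I\varphi_p,$$
where $\varphi_1\ge\cdots\ge\varphi_P\ge0$ are nonincreasing real functions on $[0,\infty)$. We allow two types of weights:

* *continuous weights* $w_i=v_i$;
* *integer weights* $w_i=\lceil v_i\rceil$, for which we require $\varphi_1(0)\le m/(200nP^3)$.

The distribution may depend on $n$ and $m$. Examples include uniform processing times with independent uniform or exponential weights. For uniform processing times with independent uniform weights from $\{1,\ldots,W\}$, we have $\varphi_p=1/(PW)$ on $[0,W]$, and the requirement becomes $W\ge200P^2n/m$.

**Theorem 7.** *A problem from a monotone model is regular with probability at least*
$$1-2Pn^2\exp\big(-m/(400P^4)\big).$$
*In particular, if $m\ge2000P^4\ln n$, then $L^*=\mathrm{OPT}$ and all other conclusions of Theorem 5 hold with probability at least $1-2/n^2$. For every $m$, the algorithm of Section 4 returns an optimal schedule with probability at least $1-2/n^2$.*

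**Proof.** We may assume that $m>400P^4\ln2$, since the first assertion is otherwise trivial. Then $K>10$. Let $f_p=n\varphi_p$ and $\nu_p(I)=\int_If_p$. For each $p$, partition $[0,\infty)$ into at most $n$ intervals, called cells, each with $\nu_p$-measure at most one.

Let $J$ be a union of consecutive cells. The number $N$ of jobs with $p_i=p$ and $v_i\in J$ is binomial with mean $\nu=\nu_p(J)$. Bernstein's inequality [5] states that, for $y>0$,
$$\Pr(|N-\nu|\ge y)\le2\exp\big(-y^2/(2\nu+2y/3)\big).$$
Take $y=\delta\nu+K/2$. Since $y^2\ge2\delta K\nu$ and $y\ge K/2$,
$$\frac{2\nu+2y/3}{y^2}\le\frac1{\delta K}+\frac4{3K}\le\frac{400P^4}{m}.$$
There are at most $Pn^2$ choices of $p$ and $J$. With the stated probability, therefore, $|N-\nu|\le\delta\nu+K/2$ for all of them. We show that this event implies (7).

For an interval $I$, let $I'$ be the interval of values of $v_i$ for which $w_i\in I$. For continuous weights, $I'=I$. For integer weights, the symmetric difference of $I$ and $I'$ has length at most two. In either case, $|\nu_p(I')-\nu_p(I)|\le K/4$.

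There are unions of consecutive cells $J^-\subseteq I'\subseteq J^+$, where $J^-$ may be empty, with $\nu_p(J^+)-\nu_p(J^-)\le2$. Applying the estimates for $J^-$ and $J^+$ gives
$$|N_p(I)-\nu_p(I)|\le\delta\nu_p(I)+(1+\delta)(2+K/4)+K/2\le\delta\nu_p(I)+K,$$
where the last inequality uses $\delta\le1/14$ and $K>10$. Thus, the problem is regular.

If $m\ge2000P^4\ln n$, then $P\le m<n$, and the probability of irregularity is at most $2P/n^3\le2/n^2$. The remaining assertions follow from Theorems 5 and 6. □

### 5.2. Few machines

We now show that a logarithmic number of machines is necessary. The idea is to find a version of the second example of Subsection 3.5 within the SWPT sequence, separated from the other jobs by runs of unit processing times.

Let $b=2R+7$, $E=b+R+6$ and $c_1=(6R+3)E^2$. With the jobs in SWPT order, an *obstruction* consists of indices $0\le k_0<k_1<k_2<k_3\le n$ having the following properties.

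(i) Jobs $k_0+1,\ldots,k_1$, the *first run*, have unit processing times. Also, $k_1-k_0\ge bm$, and $m$ divides $p_1+\cdots+p_{k_1}$.

(ii) Jobs $k_1+1,\ldots,k_2$, the *core*, comprise one job with processing time 5, two with processing time 2, and $2m-3$ with processing time 3. Their total processing time is thus $6m$.

(iii) Jobs $k_2+1,\ldots,k_3$, the *second run*, have unit processing times, and $k_3-k_2=bm$.

(iv) If $\omega$ is the sum of $\Delta_k$ over $k_0<k<k_3$ with $k\ne k_1,k_2$, then $\Delta_{k_2}>c_1\omega$ and $\Delta_{k_1}>(R+1)(\Delta_{k_2}+\omega)$.

**Theorem 8.** *If a problem contains an obstruction, then $L^*<\mathrm{OPT}$.*

**Proof.** Take the optimal schedule of Theorem 2. At each level, every load is within $R$ of the average. Each machine therefore has at least $b-2R=7$ jobs from each run.

Firstly, all loads at level $k_1$ are equal. Otherwise, by (i), there are machines with $Q_{jk_1}\ge Q_{j'k_1}+2$. Move a job of the first run from $j$ to $j'$, and a job of the second run from $j'$ to $j$. Only levels strictly between $k_0$ and $k_3$ are affected. At an affected level $k$, the sum of squared loads changes by $2(Q_{j'k}-Q_{jk})+2\le2R+2$, and at level $k_1$ it changes by at most $-2$. By (1) and (iv), the cost changes by at most
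$$-\Delta_{k_1}+(R+1)(\Delta_{k_2}+\omega)<0,$$
contrary to optimality. Let $q$ be the common load at level $k_1$.

Secondly, we select a small set of machines on which to improve the doubled schedule. Let $d_j=Q_{jk_2}-q-6$. Then $|d_j|\le R$ and $\sum_jd_j=0$. Moreover, $d_j\ne0$ for the machine containing the core job with processing time 5, since the core has no unit job.

Begin with the at most three machines containing the core jobs with processing times 5 and 2. While the sum of $d_j$ over the selected machines is nonzero, add a machine whose $d_j$ has the opposite sign. The running sum remains in $[-3R,3R]$ and eventually reaches zero. Afterwards, whenever a running sum occurs twice, delete the machines added between its occurrences. This leaves a set $M$ of $m'\le6R+3$ machines which contains the initial machines and satisfies $\sum_{j\in M}d_j=0$. It follows that $m'\ge2$ and $\sum_{j\in M}d_j^2\ge2$. The core jobs on $M$ have total processing time $6m'$, so exactly $2m'-3$ of them have processing time 3.

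Now take two copies of the schedule, with total cost $2\,\mathrm{OPT}$. On the $2m'$ copies of machines in $M$, redistribute the core jobs as
$$\{5\},\qquad\{5,2\},\qquad\{2,2,2\},\qquad\text{and }2m'-3\text{ sets }\{3,3\}.$$
Then redistribute the jobs of the second run on these machines so as to restore every load at level $k_3$. This is possible because the total is unchanged, each new set has processing time at most 7, and each machine previously had at least 7 jobs from the second run.

Only levels strictly between $k_1$ and $k_3$ are affected, and at each level the total load of these $2m'$ machines is unchanged. At level $k_2$, the sum of squared deviations from $q+6$ falls from at least 4 to 2, so the sum of squared loads falls by at least 2. At any other affected level, all loads lie in $[q,q+E]$, so the sum of squared loads rises by at most $2m'E^2$. By (1) and (iv), the cost changes by at most
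$$-\Delta_{k_2}+m'E^2\omega\le-\Delta_{k_2}+c_1\omega<0.$$
The final loads are unchanged, so the new schedule finishes by time $D$. The observation at the end of Subsection 3.1 gives $L^*<\mathrm{OPT}$. □

**Theorem 9.** *Fix $P\ge5$. Let all processing times and weights be independent and uniform on $\{1,\ldots,P\}$ and $(0,1]$, respectively. There is a constant $c>0$, depending only on $P$, such that $\Pr(L^*<\mathrm{OPT})\to1$ as $n\to\infty$, uniformly for $2\le m\le c\ln n$.*

**Proof.** Call job $i$ *late* if $w_i/p_i\le1/P$. For $0<r\le1/P$, the joint density of $(p_i,w_i/p_i)$ at $(p,r)$ is $p/P$. A job is therefore late with probability $(P+1)/(2P)$, and at least $n/2$ jobs are late with probability tending to one. Condition on the set of late jobs, assumed to be at least this large, and on the data of all other jobs.

The late jobs come last in SWPT order. Their ratios are independent and uniform on $(0,1/P]$, and are independent of their processing times. After sorting, the processing times are thus still independent, and each takes the value $p$ with probability $2p/(P(P+1))\ge P^{-2}$. By the standard representation of uniform spacings, the numbers $\Delta_k$ for the late jobs are a common positive multiple of independent exponential variables $e_k$ with mean one. These variables are independent of the processing times. Since (iv) is homogeneous, it may be checked with $e_k$ in place of $\Delta_k$.

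Divide the late jobs into consecutive blocks of $h=(2b+3)m$ jobs, ignoring any remainder. Consider a block which begins with job $k_0+1$, and condition on the processing times and variables $e_k$ of earlier blocks. Choose $k_1$ with $bm\le k_1-k_0<(b+1)m$ so that $m$ divides $p_1+\cdots+p_{k_0}+k_1-k_0$. Set $k_2=k_1+2m$ and $k_3=k_2+bm$, so that $k_3<k_0+h$. These indices form an obstruction if the following independent events occur.

* The processing times are as required in (i)–(iii). This has probability at least $P^{-2h}$.
* We have $e_k\le1$ for all $k_0<k<k_3$ with $k\ne k_1,k_2$. This has probability at least $2^{-h}$.
* We have $c_1h<e_{k_2}\le c_1h+1$. This has probability at least $\frac12\exp(-c_1h)$.
* We have $e_{k_1}>(R+1)(c_1h+h+1)$. This has probability $\exp(-(R+1)(c_1h+h+1))$.

The product of these probabilities is at least $\exp(-c_2m)$, where $c_2>0$ depends only on $P$. Let $c=1/(2c_2)$. For $m\le c\ln n$, each block contains an obstruction with conditional probability at least $n^{-1/2}$. The probability that none does is at most
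$$(1-n^{-1/2})^{\lfloor n/(2h)\rfloor},$$
which tends to zero because $h=O(\ln n)$. Theorem 8 completes the proof. □

## 6. Concluding remarks

For monotone random models with $m\ge2000P^4\ln n$, the search for better multipliers proposed by Belouadah and Potts almost always has a complete answer. The node potentials of a network flow problem are optimal multipliers, they have the same convex shape as the heuristic multipliers of [4], and no branching is needed. For uniform data with continuous weights and fixed $P\ge5$, the order $\log n$ in the number of machines is best possible.

These are asymptotic results. Our constants put the guarantee far beyond the problem sizes tested in [1, 4, 10, 19], and we do not know whether the factor $P^4$ can be reduced. Theorem 7 does not cover coarse integer weights, or distributions which exclude short jobs. Finally, for a random problem with few machines, a positive duality gap need not imply a large search tree. It would be valuable to know whether branch and bound based on $F$ generates only polynomially many nodes in that case.
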